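\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ind}[1]{1_{#1}}
\newcommand{\area}{\operatorname{area}_{\phi}}
\newcommand{\supphi}{\|\phi\|_{\infty}}
\newcommand{\rend}{\unskip\hfill$\bullet$}

\begin{document}

\title[Coverage gradients, one disk at a time]
{The gradient of limited-range coverage functions, one disk at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  This paper gives a short proof of the smoothness theorem of Cort\'es,
  Mart\'{\i}nez and Bullo for the multi-center function of a group of
  agents in a convex polygon. The performance function is
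  non-increasing and piecewise differentiable, and may have jumps. We
  write the objective as a mixture of weighted areas of unions of
  disks, and translate one disk at a time. This gives an exact formula
  for the increments of the objective. Lipschitz continuity follows for
  every bounded measurable density. Continuous differentiability at
  configurations of distinct agents follows, with the gradient formula,
  if the performance function has no jumps or if the density is
  continuous almost everywhere on circles of the jump radii. An example
  shows that this last hypothesis, absent from the original statement,
  cannot simply be dropped.
\end{abstract}

\maketitle

\section*{Introduction}

Many deployment algorithms for mobile sensors are gradient ascents of a
single objective, the multi-center function~$\HH$. It measures how
well, on average, the points of a region are sensed by their nearest
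agents. When the sensors have a limited range, their performance may
drop abruptly at certain distances. Cort\'es, Mart\'{\i}nez and
Bullo~\cite[Theorem~2.2]{CMB} showed that $\HH$ is nevertheless
globally Lipschitz, and they computed its gradient at configurations of
distinct agents; see also~\cite[Chapter~2]{BCM}. Each drop in
performance contributes an integral over circular arcs. Their
distributed algorithms rest on this theorem.

The proof in~\cite{CMB} has two independent parts. The Lipschitz bound
uses a four-set partition of the region and an estimate for the area of
a lune. The gradient is obtained by proving a conservation-of-mass law
for moving star-shaped sets, applying it to intersections of Voronoi
cells with annuli, and cancelling the fluxes through shared edges by
means of the implicit function theorem. Two special cases have other
treatments. For continuously differentiable performance functions, one
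can differentiate under the integral sign, as Le~Ny and
Pappas~\cite[Proposition~1]{LP} do following Pag\`es~\cite{Pa}; see
\cite[Appendix~A]{DG} for a recent argument in the same spirit. This
method cannot detect the contribution of a jump. For a single step and a
uniform density, the problem is to differentiate the area of a union of
disks. Csik\'os~\cite{Cs} gave a formula for this derivative in the
whole space. Birgin, Laurain, Massambone and Santana~\cite{BLMS,BLMS2}
treat bounded regions by constructing bi-Lipschitz deformations of
non-degenerate configurations.

This paper makes two contributions.
\begin{enumerate}
\item We derive both parts of the theorem from one identity,
  equation~\eqref{eq:increment}, which holds for all configurations and
  all bounded measurable densities. Its proof consists of Fubini's
  Theorem and the additivity of integrals over intervals. No Voronoi
  cell is differentiated, and no boundary terms have to be cancelled.
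  Jumps, tangencies and coincident agents need no separate treatment in
  the identity.
\item We settle what the theorem requires of the density. The statement
  in~\cite{CMB} assumes only boundedness, although the proof invokes
  continuity (in Appendix~A there). Boundedness suffices for the
  Lipschitz property, and for the whole theorem when there are no
  jumps. When there are jumps, the differentiability claim is false for
  some bounded densities. We prove it under a mild condition that all
  continuous densities satisfy, and we also give a necessary and
  sufficient condition.
\end{enumerate}

Each ingredient of the argument is known. The decomposition over radii
is the layer-cake formula, which is used to relate quantization to
covering in~\cite{To}. Discarding what the other agents already cover is
the marginal-contribution device of coverage games~\cite{YES}; see
also~\cite{PACG}. Slicing a translated set into chords is the standard
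way to differentiate a covariogram~\cite{Ma,Ga}. We have not seen these
ideas combined to prove the present theorem.

Section~\ref{sec:prelim} fixes notation and proves the only lemma that
we need. Section~\ref{sec:main} contains the theorem, its proof and the
counterexample. Section~\ref{sec:conclusions} closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Disks, densities and Voronoi cells}

Let $B_r(p)$ be the \emph{open} disk of radius $r$ centered at
$p\in\real^2$, and let $u_\theta=(\cos\theta,\sin\theta)$. We write
$\nu$ for the outward unit normal of a circle, so that the line integral
of $\nu\psi$, for a bounded Borel function $\psi$, is
\begin{equation}\label{eq:line}
  \int_{\partial B_r(p)}\nu\,\psi
  = r\int_0^{2\pi}u_\theta\,\psi(p+ru_\theta)\,d\theta .
\end{equation}

Let $Q\subset\real^2$ be a convex polygon, including its interior, and
let $D$ be its diameter. A \emph{density function} is a bounded Borel
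function $\phi:Q\to[0,\infty)$, which we extend by zero to $\real^2$.
Set $\supphi=\sup\phi$ and $\area(W)=\int_W\phi(q)\,dq$. For
$P=(p_1,\dots,p_n)\in Q^n$, the \emph{Voronoi cell} of agent $i$ is
\[
  V_i(P)=\{q\in Q \mid \|q-p_i\|\le\|q-p_j\| \text{ for all } j\}.
\]
Let $\Sc$ be the set of configurations in which two agents coincide.
Continuity and differentiability at boundary points of $Q^n$ are
understood relative to~$Q^n$.

\subsection{Performance functions as mixtures of steps}

Let $0=R_0<R_1<\dots<R_m<R_{m+1}=\infty$. A \emph{performance function}
is a map $f:[0,\infty)\to\real$ that agrees on each
$[R_{\alpha-1},R_\alpha)$ with a function $f_\alpha$ that is
non-increasing and differentiable on the closure of that interval, and
whose \emph{jumps}
\[
  J_\alpha=f_\alpha(R_\alpha)-f_{\alpha+1}(R_\alpha),
  \qquad \alpha\in\{1,\dots,m\},
\]
are non-negative. We allow $J_\alpha=0$ in order to include corners. On
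$(0,D]$, define the finite positive measure
\begin{equation}\label{eq:mu}
  d\mu=-f'(r)\,dr+\sum_{R_\alpha\le D}J_\alpha\,\delta_{R_\alpha},
\end{equation}
where $\delta_R$ is the unit mass at $R$. The Fundamental Theorem of
Calculus, applied to each piece,\footnote{The derivative need not be
continuous. It is integrable by monotonicity, and a function that is
differentiable at every point of a compact interval, with integrable
derivative, is an indefinite integral of that
derivative~\cite[Theorem~7.21]{Ru}.} gives
\begin{equation}\label{eq:steps}
  f(x)=f(D)+\mu\big((x,D]\big),\qquad 0\le x\le D .
\end{equation}

\subsection{Translation of a disk}

The next lemma expresses the mass gained by a moving disk as the flux
through its boundary. The integrand need not be continuous.

\begin{lmm}\label{le:disk}
  Let $\psi:\real^2\to\real$ be bounded and Borel. For $r>0$ and
  $p,v\in\real^2$,
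  \[
    \int_{B_r(p+v)}\psi(q)\,dq-\int_{B_r(p)}\psi(q)\,dq
    =\int_0^1 v\cdot\Big(\int_{\partial B_r(p+sv)}\nu\,\psi\Big)\,ds .
  \]
\end{lmm}

\begin{proof}
  Choose coordinates so that $p=0$ and $v=(t,0)$. For $|\theta|<\pi/2$,
  the chords of the two disks at height $y=r\sin\theta$ have half-length
  $w=r\cos\theta$. Comparing their right ends and their left ends, we
  get
  \[
    \int_{t-w}^{t+w}\psi(x,y)\,dx-\int_{-w}^{w}\psi(x,y)\,dx
    =t\int_0^1\big(\psi(st+w,y)-\psi(st-w,y)\big)\,ds .
  \]
  Now integrate with respect to $dy=r\cos\theta\,d\theta$ and use
  Fubini's Theorem. The points $(st\pm w,y)$ trace the two halves of
  $\partial B_r(sv)$, with length element $r\,d\theta$, and at these
  points $v\cdot\nu=\pm t\cos\theta$. This is the stated formula.
\end{proof}

\section{Smoothness of the multi-center function}\label{sec:main}

The \emph{multi-center function} associated with $\phi$ and $f$ is
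\[
  \HH(P)=\int_Q\max_{i\in\{1,\dots,n\}}f(\|q-p_i\|)\,\phi(q)\,dq,
  \qquad P\in Q^n .
\]
For $P\in Q^n$ and $r>0$, set
\[
  g_i(P,r)=\int_{\partial B_r(p_i)}\nu\,\ind{V_i(P)}\,\phi .
\]
Up to finitely many points, $V_i(P)\cap\partial B_r(p_i)$ is the union
of the arcs in the boundary of $V_i(P)\cap B_r(p_i)$. Thus $g_i(P,r)$ is
the sum of the integrals of $\nu\phi$ over these arcs, and it vanishes
for $r>D$. The expression for the gradient in~\cite[Theorem~2.2]{CMB} is
$G_i=I_i+K_i$, where the \emph{interior term} and the \emph{jump term}
are
\[
  I_i(P)=\int_{V_i(P)}\frac{\partial}{\partial p_i}f(\|q-p_i\|)\,
  \phi(q)\,dq,
  \qquad
  K_i(P)=\sum_{\alpha=1}^m J_\alpha\,g_i(P,R_\alpha).
\]
Here $\frac{\partial}{\partial p_i}f(\|q-p_i\|)=k(q-p_i)$ for almost all
$q\in Q$, where $k(z)=-f'(\|z\|)\,z/\|z\|$ for $0<\|z\|\le D$ and
$k(z)=0$ otherwise. Note that $k$ is integrable on $\real^2$, since $f'$
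is integrable on $[0,D]$.

\begin{thrm}\label{th:main}
  Let $\phi$ be a density function and $f$ a performance function.
  \begin{enumerate}
  \item $\HH$ is globally Lipschitz on $Q^n$. More precisely,
    \[
      |\HH(P')-\HH(P)|\le L\sum_{i=1}^n\|p_i'-p_i\|,
      \qquad L=2\supphi\int_0^D\big(f(x)-f(D)\big)\,dx .
    \]
  \item Assume that, whenever $J_\alpha>0$ and $p\in Q$, the
    discontinuity points of $\phi$ on $\partial B_{R_\alpha}(p)$ form a
    set of zero length. (This holds if $f$ has no jumps, or if $\phi$ is
    continuous on $Q$ outside finitely many segments.) Then $\HH$ is
    continuously differentiable on $Q^n\setminus\Sc$, and
    \begin{equation}\label{eq:gradient}
      \frac{\partial\HH}{\partial p_i}(P)=I_i(P)+K_i(P),
      \qquad i\in\{1,\dots,n\}.
    \end{equation}
  \item Without that assumption, the conclusion of (ii) holds if and
    only if $K_1,\dots,K_n$ are continuous on $Q^n\setminus\Sc$.
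  \end{enumerate}
\end{thrm}

\begin{proof}
  Given $P,P'\in Q^n$, move the agents to their new positions one after
  another, along
  \[
    P_i(s)=\big(p_1',\dots,p_{i-1}',\;p_i+s(p_i'-p_i),\;
    p_{i+1},\dots,p_n\big),\qquad s\in[0,1].
  \]
  These configurations lie in $Q^n$, by convexity. We claim that
  \begin{equation}\label{eq:increment}
    \HH(P')-\HH(P)
    =\sum_{i=1}^n\int_0^1(p_i'-p_i)\cdot G_i(P_i(s))\,ds .
  \end{equation}

  \emph{Proof of the identity.} Let
  $A_r(P)=\area\big(\bigcup_jB_r(p_j)\big)$. The integrand of $\HH$ is
  $f(\min_j\|q-p_j\|)\phi(q)$, so~\eqref{eq:steps} and Fubini's Theorem
  give
  \begin{equation}\label{eq:layers}
    \HH(P)=f(D)\area(Q)+\int A_r(P)\,d\mu(r).
  \end{equation}
  Fix $r$ and the positions $p_j$, $j\ne i$. Let
  $U=\bigcup_{j\ne i}B_r(p_j)$, and let $\psi=\phi\,\ind{Q\setminus U}$
  be the density left uncovered by these agents. Then
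  \[
    A_r(P)=\area(U)+\int_{B_r(p_i)}\psi(q)\,dq,
  \]
  and neither $U$ nor $\psi$ depends on $p_i$. A point $q\in Q$ with
  $\|q-p_i\|=r$ lies outside $U$ exactly when it lies in $V_i(P)$. Hence
  $\int_{\partial B_r(p_i)}\nu\,\psi=g_i(P,r)$, wherever $p_i$ is.
  Lemma~\ref{le:disk}, applied to the $i$th move, therefore reads
  \begin{equation}\label{eq:one-move}
    A_r(P_i(1))-A_r(P_i(0))
    =\int_0^1(p_i'-p_i)\cdot g_i(P_i(s),r)\,ds .
  \end{equation}
  Moreover, for every $P\in Q^n$,
  \begin{equation}\label{eq:mixture}
    \int g_i(P,r)\,d\mu(r)=G_i(P).
  \end{equation}
  Indeed, the first term of~\eqref{eq:mu} gives $I_i(P)$ in polar
  coordinates about $p_i$, and the atoms give $K_i(P)$. The integrand
  in~\eqref{eq:one-move} is bounded and Borel in $(s,r)$. Integrating
  against $\mu$ and summing over $i$ yields~\eqref{eq:increment}.

  \emph{Proof of (i).} For a unit vector $e$, the positive and negative
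  parts of $e\cdot u_\theta$ each have integral $2$ over $[0,2\pi]$.
  Since $0\le\phi\le\supphi$, equation~\eqref{eq:line} gives
  $\|g_i(P,r)\|\le 2r\supphi$. By~\eqref{eq:mixture}
  and~\eqref{eq:steps}, $\|G_i\|\le2\supphi\int r\,d\mu(r)=L$. Now
  apply~\eqref{eq:increment}.

  \emph{Proof of (ii) and (iii).} Suppose that all the $G_i$ are
  continuous at $P$. Since $\|P_i(s)-P\|\le\|P'-P\|$,
  equation~\eqref{eq:increment} gives
  \[
    \HH(P')-\HH(P)=\sum_{i=1}^n(p_i'-p_i)\cdot G_i(P)+o(\|P'-P\|).
  \]
  So the conclusion of (ii) is equivalent to the continuity of all the
  $G_i$ on $Q^n\setminus\Sc$. It remains to show that $I_i$ is always
  continuous there, and that $K_i$ is continuous under the assumption
  in~(ii).

  Fix $P\notin\Sc$ and let $P'\to P$. Let $Z$ be the union of
  $\partial Q$ and the perpendicular bisectors of the segments
  $[p_i,p_j]$, $j\neq i$. This set has zero area and meets each circle
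  in finitely many points. Off $Z$, membership in $V_i(P)$ is decided by
  strict inequalities, and so
  \begin{equation}\label{eq:stable}
    \ind{V_i(P')}(q')\to\ind{V_i(P)}(q)
    \quad\text{as } (q',P')\to(q,P),\qquad q\notin Z .
  \end{equation}
  The norm $\|I_i(P')-I_i(P)\|$ is at most $\supphi$ times
  \[
    \int_{\real^2}\|k(q-p_i')-k(q-p_i)\|\,dq
    +\int_{\real^2}\big|\ind{V_i(P')}(q)-\ind{V_i(P)}(q)\big|\,
    \|k(q-p_i)\|\,dq .
  \]
  The first integral tends to zero because translation is continuous in
  $L^1$. The second does so by~\eqref{eq:stable} and dominated
  convergence. This proves~(iii). Finally, if $J_\alpha>0$, the
  assumption in (ii) and~\eqref{eq:stable} give
  \[
    (\ind{V_i(P')}\phi)(p_i'+R_\alpha u_\theta)\to
    (\ind{V_i(P)}\phi)(p_i+R_\alpha u_\theta)
    \quad\text{for almost all }\theta .
  \]
  Dominated convergence in~\eqref{eq:line} then yields
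  $K_i(P')\to K_i(P)$, which proves~(ii).
\end{proof}

\begin{rmrk}\label{re:counterexample}
  Part (ii) fails if $\phi$ is only assumed to be bounded. Take $n=1$,
  so that $\Sc$ is empty, and let $Q=[-3,3]^2$, $f=\ind{[0,1)}$ and
  $\phi=\ind{B_1(0)}$. Then $\HH(p)$ is the area of
  $B_1(p)\cap B_1(0)$. For $d=\|p\|\le2$,
  \[
    \HH(p)=2\arccos\frac d2-\frac d2\sqrt{4-d^2}=\pi-2d+O(d^3),
  \]
  which is not differentiable at $p=0$. In this example $L=2$, so the
  factor $2$ in the definition of $L$ cannot be lowered.\rend
\end{rmrk}

\begin{rmrk}
  For an arbitrary density function, formula~\eqref{eq:gradient} still
  holds at almost every $P\in Q^n$. By~\eqref{eq:increment}, the
  restriction of $\HH$ to a segment parallel to a coordinate axis is an
  indefinite integral of the corresponding component of $G_i$. The
  theorems of Lebesgue and Fubini then identify the partial derivatives
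  almost everywhere. Differentiability almost everywhere follows from
  (i) and Rademacher's Theorem.\rend
\end{rmrk}

The three model problems of~\cite{CMB} correspond to simple choices
of~$\mu$. Below, $0<R\le D$ and $P\notin\Sc$.
\begin{description}
\item[Centroid problem] If $f(x)=-x^2$, then $d\mu=2r\,dr$. For every
  density function,
  $\partial\HH/\partial p_i=2\int_{V_i(P)}(q-p_i)\phi(q)\,dq$.
\item[Area problem] If $f=\ind{[0,R)}$, then $\mu=\delta_R$ and
  $\HH=A_R$. Under the assumption in Theorem~\ref{th:main}(ii),
  $\partial\HH/\partial p_i=g_i(P,R)$.
\item[Mixed problem] If $f(x)=-x^2$ for $x<R$ and $f(x)=b\le-R^2$ for
  $x\ge R$, then $d\mu=2r\,\ind{(0,R)}(r)\,dr-(R^2+b)\,\delta_R$. Under
  the same assumption, which is vacuous for $b=-R^2$,
  \[
    \frac{\partial\HH}{\partial p_i}(P)
    =2\int_{V_i(P)\cap B_R(p_i)}(q-p_i)\phi(q)\,dq-(R^2+b)\,g_i(P,R).
  \]
\end{description}

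\section{Conclusions and future work}\label{sec:conclusions}

The interior term and the jump term of the coverage gradient have a
common origin. Both are fluxes through the uncovered part of a moving
circle, integrated over the radius against $\mu$. The Voronoi cell only
records which part of the circle is uncovered, so its motion never has
to be computed. It would be natural to try the same method on (1) second
derivatives of $\HH$, and (2) sensing regions that change shape as the
agent moves, such as those limited by visibility.

\end{document}
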